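# Aperture Modeling Without a Determinant: A Speckle Floor and an Unbiased Forward Agent for Coherent Lidar

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-look coherent lidar reduces speckle by combining independent snapshots taken through a finite aperture. The exact likelihood contains an expensive determinant. The CLAMP algorithm avoids it by modeling the aperture in the posterior mean while treating the posterior variance one voxel at a time. However, it is not known what this shortcut does to the reconstruction, or whether any shortcut of this kind can be unbiased.

In this paper, we answer both questions. With $m$ aperture samples, every stable fixed point of CLAMP's data-fitting agents has at most $2m-1$ voxels far above the noise floor, whatever the scene and the number of looks. This bound is attained, and it implies a floor on speckle contrast. We then show that, among spectral losses with a voxelwise normalizer, exactly one is unbiased. It is convex, and its gradient is an integral of CLAMP's squared posterior means over all noise floors. Finally, we prove that its minimizer is accurate in relative error uniformly over all scenes and noise levels, with optimal Hölder exponent $1/2$ up to logarithms.

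## I. Introduction

Coherent lidar measures the complex field scattered by a rough target. The quantity of interest is the reflectivity, which is the variance of this field at each voxel. A single look is dominated by speckle, but averaging $L$ independent looks lowers the speckle contrast (standard deviation over mean) to $1/\sqrt L$.

Model-based methods try to improve on averaging by using the likelihood. Pellizzari et al. [2] use the EM algorithm and treat the forward operator as unitary. With a finite aperture, the E-step instead needs the diagonal of a large inverse, or equivalently the gradient of a log-determinant. Tucker and Potter [3] estimate this diagonal by matrix probing. Chen, Maleki, and Jalali [4] use Monte Carlo sampling, and show experimentally that the unitary approximation degrades as the aperture narrows.

CLAMP, due to Allen, Rabb, Buzzard, and Bouman [1], takes a cheaper route. It keeps the aperture in the posterior mean and replaces each posterior variance by a function of that voxel's reflectivity alone. The convergence theorem in [1] concerns majorizers of convex functions and does not describe this replacement. We therefore ask: *if the shape of the aperture enters only through posterior means, do additional looks still remove speckle?*

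The closest theory comes from sparse recovery. CLAMP's variance formula is the mean-field rule of sparse Bayesian learning [5], and mean-field approximations are known to break symmetry spuriously in other models [6]. With the exact likelihood and enough looks, $m$ measurements per look can recover supports of size of order $m^2$ [7]. With an $\ell_p$ penalty, $p<1$, and one real measurement vector, second-order conditions limit a local minimizer to $m$ nonzero entries [8]. For the row-sparse version with $L$ vectors [9], the bounds known to us grow with $L$. The same argument gives order $mL$, and for $p=1$ some minimizer has at most $\operatorname{rank}(A)\operatorname{rank}(Y)$ nonzero rows [10].

In this paper, we show that the answer is no for CLAMP's forward agents, and yes for a different forward agent. Our contributions are:

- A sharp bound, independent of $L$, on the number of bright voxels at a stable fixed point, in every region of the image;
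- An $O(m)$ bound, also independent of $L$, on the row support of local minimizers with an $\ell_{2,p}$ penalty;
- A characterization of the matrix-logarithm loss as the only unbiased spectral loss with a voxelwise normalizer;
- A relative error bound for this loss that is uniform in dynamic range, with the optimal exponent.

The loss itself is the von Neumann divergence, which is known in matrix nearness and Toeplitz covariance fitting [11], [12]. We claim only its characterization and its uniform accuracy. One step of the accuracy proof adapts Stewart's bound on scaled pseudoinverses [13].

## II. Background

In this section, we fix the measurement model and the iteration to be analyzed.

### A. Forward Model

Let the image have $n$ voxels, and let the aperture $\Omega$ contain $m$ frequencies, with $0<m<n$. Let $A\in\mathbb C^{m\times n}$ consist of the corresponding rows of the unitary DFT. Its columns $a_j$ satisfy
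$$\sum_j a_ja_j^H=I,\qquad \|a_j\|^2=\alpha:=m/n .$$
We write $A_B$ for the columns in a set $B$, $\mathcal D(\cdot)$ for a diagonal matrix, and $\circ$ for the entrywise product. Operations on vectors are entrywise.

Given a reflectivity $r\ge0$ and a noise variance $\nu>0$, the looks are independent with
$$y_\ell\sim \mathrm{CN}(0,\Sigma(r)),\qquad \Sigma(r)=A\mathcal D(r)A^H+\nu I .$$
The sample covariance is $S=\frac1L\sum_\ell y_\ell y_\ell^H$, and the noise floor is $s=\nu/\alpha$.

### B. The CLAMP Iteration

CLAMP uses multi-agent consensus equilibrium (MACE) [14] to combine $L$ forward agents with a denoiser $H$. Let $\mathbf G$ replace each component of $\mathbf w=(w_1,\dots,w_{L+1})$ by a weighted average. The denoiser has weight $\omega\in[0,1)$ and each look has weight $(1-\omega)/L$. When $\omega=0$, the denoiser is omitted.

Set $Q(r)=A^HA/\nu+\mathcal D(r+e)^{-1}$ and $c(r)=sr/(r+s)$. For $\sigma>0$ and $\rho\in(0,1)$, one iteration is
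$$\mu_\ell^+=\mu_\ell-\Gamma\big(Q(r_\ell)\mu_\ell-A^Hy_\ell/\nu\big),\qquad M_\ell=|\mu_\ell^+|^2+c(r_\ell),\tag{1}$$
$$r_\ell^+=\operatorname*{argmin}_{r}\Big\{\sum_j\Big(\log r_j+\frac{M_{\ell,j}}{r_j}\Big)+\frac{\|r-w_\ell\|^2}{2\sigma^2}\Big\},\qquad r_{L+1}^+=H(w_{L+1}),\tag{2}$$
$$\mathbf w^+=\mathbf w+2\rho\big(\mathbf G(2\mathbf r^+-\mathbf w)-\mathbf r^+\big).\tag{3}$$

Here $e=0$ gives the algorithm as derived in [1], and $e=s$ includes the numerical safeguard added there. The matrix $\Gamma$ is either $\gamma I$ with $\gamma>0$ (one gradient step) or $Q(r_\ell)^{-1}$ (the exact mean). The implementation in [1] picks $\gamma$ by line search and approximates (2) by a further surrogate. Our statements concern (1)–(3) as written.

At a fixed point, (3) forces all agents to output one image $r$, which is also the weighted average of $\mathbf w$. Let $T$ be its support. Voxels outside $T$ are held at zero in the forward agents. For $e=0$ the iteration does this by itself, with $\mu_{\ell,j}=M_{\ell,j}=0$. For $e=s$ such voxels occur only when every $\mu_{\ell,j}$ vanishes.

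**Definition 1 (Stable fixed point).** A fixed point is *stable* when the following conditions hold:

- **Regularity:** on $T$, each scalar minimizer in (2) is unique and has positive second derivative.
- **Symmetry:** if $\omega>0$, then $H$ has a symmetric positive definite Jacobian $J$ at $w_{L+1}$.
- **No growing mode:** the Jacobian of (1)–(3) has no eigenvalue of modulus greater than one.

The second condition holds for the minimum mean squared error denoiser of any prior not supported on a hyperplane, since $J$ is then proportional to the posterior covariance.

## III. Stability Theory for CLAMP

We measure the force and the stiffness of the denoiser at a fixed point by
$$g=\frac{\omega\,(w_{L+1}-r)}{(1-\omega)\sigma^2},\qquad \beta=\frac{\omega\,(\|J^{-1}\|-1)_+}{(1-\omega)\sigma^2},$$
and we set
$$\zeta_j=\frac{\big(1-\beta(r_j+s)^2\big)_+}{1+|g_j|(r_j+s)} .$$
Without a denoiser, $g=0$, $\beta=0$, and $\zeta_j=1$.

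**Theorem 1 (Bright-voxel bound).** *Suppose $e=0$ or $\omega=0$. For any data and any $L,\sigma,\rho,\Gamma$, the image $r$ at a stable fixed point satisfies*
$$\sum_{j\in B}\zeta_j\,\frac{(r_j-2e)_+}{r_j+s}\;\le\;2\operatorname{rank}(A_B)-1\tag{4}$$
*for every nonempty set of voxels $B$.*

*Proof.* See Appendix A. ∎

In particular, without a denoiser, at most $2m-1$ voxels exceed $6ms$, and at most $(2m-1)\frac{K+1}{K-2}$ exceed $Ks$ for $K>2$. By comparison, $\Sigma(r)$ determines $|\Omega-\Omega|$ real parameters of the scene, which can be as many as $m^2-m+1$.

The next result locates the onset of instability for a uniform scene. It uses the optical transfer function $\mathrm{OTF}(\xi)=|\Omega\cap(\Omega+\xi)|/m$.

**Theorem 2 (Uniform scenes).** *Let $\omega=0$ and $t>0$, and set*
$$S=\frac{t^2(t+e+\nu)^2}{\alpha(t+e)^2(t+s)}\,I,\qquad \vartheta=\frac{(t-2e)(t+e+\nu)}{2t(t+s)} .$$
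*Then $\vartheta<1/2$, $\vartheta\to1/2$ as $t\to\infty$, and:*

*(i) If $\min_\xi\mathrm{OTF}(\xi)<\vartheta$, no stable fixed point has image $t\mathbf 1$.*

*(ii) If $\min_\xi\mathrm{OTF}(\xi)>\vartheta$, then $t\mathbf 1$ is the image of a stable fixed point for the exact mean update and all small $\sigma$.*

*Proof.* See Appendix B. ∎

For a prime $n\equiv3\pmod 4$, let $\Omega\subset\mathbb Z_n$ be the complement of the nonzero squares. This is a Paley difference set [15], with $n=2m-1$ and $\mathrm{OTF}(\xi)=1/2$ for all $\xi\ne0$. Part (ii) then gives $2m-1$ arbitrarily bright voxels, so (4) is sharp.

The counting argument behind Theorem 1 does not use the Fourier structure, and it also applies to joint sparse recovery.

**Corollary 1.** *Let $A$ be any complex matrix with $m$ rows, $0<p<1$, and $\theta=\frac{1-p}{2-p}$. For any $Y\in\mathbb C^{m\times L}$, every local minimizer of*
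$$F(X)=\|Y-AX\|_F^2/\nu+\sum_j\|X_j\|^p$$
*has at most $1+\lfloor (m-1)/\theta\rfloor$ nonzero rows $X_j$. The bound is attained whenever an abelian group of order $n$ has a difference set of size $m$ with $\frac{m-1}{n}<\theta<\frac{m-1}{n-1}$.*

*Proof.* See Appendix B. ∎

## IV. The Logarithmic Forward Agent

We now ask whether a different voxelwise rule can remove the defect.

### A. Uniqueness

Consider losses of the form
$$f(r;y)=y^H\Psi(\Sigma(r))\,y+\sum_j\phi_j(r_j),\tag{5}$$
where $\Psi\in C^1(\nu,\infty)$ acts on eigenvalues and $\phi_j\in C^1(0,\infty)$. By (13) below, CLAMP with $e=0$ corresponds to $\Psi(\lambda)=1/\lambda$ and $\phi_j(r)=\log(r+s)$. Changing the rule $c$ changes only the $\phi_j$.

We call $f$ *unbiased* if $\mathbb E\,\nabla_rf(r;y)=0$ whenever $r>0$ and $y\sim\mathrm{CN}(0,\Sigma(r))$. That is, the true scene must be stationary in the limit of many looks.

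**Theorem 3 (Unique unbiased loss).** *A loss of the form (5) is unbiased if and only if, up to a constant factor and terms independent of $r$, it equals*
$$f_{\log}(r;y)=\alpha\sum_jr_j-y^H\log\Sigma(r)\,y .$$

*Proof.* Let $\chi(\lambda)=\lambda\Psi'(\lambda)$. In an eigenbasis of $\Sigma$, the derivative of $\Psi(\Sigma)$ in a direction $X$ has diagonal entries $\Psi'(\lambda_k)X_{kk}$ [16, Ch. V]. Hence $f$ is unbiased exactly when
$$a_j^H\chi(\Sigma(r))\,a_j=-\phi_j'(r_j)\quad\text{for all } j \text{ and all } r>0.\tag{6}$$

Since $m<n$, there are $i\ne j$ with $a_i^Ha_j\neq0$. Let $r_i=t+u$ with $u\ge0$, and let all other entries equal $t>0$. Then $\Sigma=\lambda I+ua_ia_i^H$ with $\lambda=t+\nu$, and the left side of (6) is
$$\alpha\chi(\lambda)+\big(\chi(\lambda+\alpha u)-\chi(\lambda)\big)|a_i^Ha_j|^2/\alpha .$$
The right side does not depend on $u$, so $\chi$ is a constant $-\chi_0$. Thus $\Psi=-\chi_0\log+\text{const}$ and $\phi_k'=\chi_0\alpha$ for every $k$. Conversely, these choices satisfy (6). ∎

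### B. Surrogate and MACE Formulation

Let $\mu(t)=\mathcal D(r+t)A^H(\Sigma(r)+tI)^{-1}y$. Since $\Sigma(r)+tI=\Sigma(r+t\mathbf 1)$, this is CLAMP's posterior mean with floor $e=t$. The identity $-\log\lambda=\int_0^\infty\big(\frac1{\lambda+t}-\frac1{1+t}\big)dt$ gives
$$\partial_jf_{\log}(r;y)=\alpha-\int_0^\infty\frac{|\mu_j(t)|^2}{(r_j+t)^2}\,dt .\tag{7}$$
The gradient therefore needs only posterior means, which can be computed with FFTs. No posterior variance or probing is required.

There is also a voxelwise surrogate. The vector $\mu(t)$ attains the minimum in
$$y^H(\Sigma(r)+tI)^{-1}y=\min_{z}\Big\{\frac{\|y-Az\|^2}{\nu}+\sum_j\frac{|z_j|^2}{r_j+t}\Big\}.$$
Using it as a trial vector at another image $r'$ and integrating over $t$ gives
$$f_{\log}(r';y)\le f_{\log}(r;y)+\sum_j\Big[\alpha(r_j'-r_j)+\int_0^\infty|\mu_j(t)|^2\Big(\frac1{r_j'+t}-\frac1{r_j+t}\Big)dt\Big].$$
The right side is convex and separable in $r'$, and it is exact at $r'=r$.

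Finally, $f_{\log}$ is convex because the logarithm is operator concave [16]. Its proximal maps on $r\ge0$ are thus firmly nonexpansive. With these exact proximal maps and a firmly nonexpansive denoiser, (3) is an averaged iteration, and it converges whenever an equilibrium exists [14].

### C. Accuracy at Any Dynamic Range

Lidar scenes combine glints, diffuse surfaces, and empty space, so errors should be measured relative to the signal in every direction.

**Theorem 4 (Uniform relative accuracy).** *Let $\nu>0$, $r^0\ge0$, $\Sigma_0=\Sigma(r^0)$, and $0<\epsilon\le1/2$. Suppose $(1-\epsilon)\Sigma_0\preceq S\preceq(1+\epsilon)\Sigma_0$. Let $\hat r$ minimize $\alpha\sum_jr_j-\operatorname{tr}(S\log\Sigma(r))$ over $r\geq 0$, and set*
$$\mathrm{err}=\big\|\Sigma(\hat r)^{-1/2}\,\Sigma_0\,\Sigma(\hat r)^{-1/2}-I\big\| .$$

*(i) There is a constant $C$, depending only on $A$, such that $\mathrm{err}\le C\,\epsilon^{1/2}\log^{(m-1)/2}(1/\epsilon)$.*

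*(ii) The exponent $1/2$ cannot be improved. For $\Omega=\{0,1,2\}\subset\mathbb Z_6$, there are instances with $\epsilon\to0$ and $\mathrm{err}\ge C^{-1}\epsilon^{1/2}\log^{-1/2}(1/\epsilon)$.*

*Proof.* See Appendix C. ∎

The distribution of $\Sigma_0^{-1/2}S\Sigma_0^{-1/2}$ depends only on $m$ and $L$. Hence a given relative accuracy is reached with a number of looks that does not depend on the scene or the noise level. No sparsity, separation, or prior is assumed. The hypothesis does require $L\ge m$, and our constant $C$ is not a practical one.

Least-squares covariance fitting, which lies outside the class (5), is also convex, unbiased, and free of determinants. Appendix C shows that it satisfies no such uniform bound.

## V. Results for the Lidar Geometry

We now evaluate the bounds for the geometry of [1]. There, a circular pupil is inscribed in the measured window, and the data are zero-padded by a factor $q$ in each dimension.

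### A. The Speckle Floor

Let $B$ be one range slice. The aperture is the product of a disk and a set of frames, and different frames give proportional rows of $A_B$. Hence $\operatorname{rank}A_B$ is the number of samples in the disk, and
$$\alpha_0:=\operatorname{rank}(A_B)/|B|\approx\pi/(4q^2).$$

Let bars denote averages over $B$, and let $\zeta=\min_B\zeta_j$. Since $(r-2s)_+(r+s)\le r^2$, the Cauchy–Schwarz inequality and (4) give
$$\zeta\,(\bar r-2s)_+^2\le\zeta\;\overline{(r-2s)_+/(r+s)}\cdot\overline{r^2}\le2\alpha_0\,\overline{r^2}.$$
At every stable fixed point covered by Theorem 1, a nonzero slice therefore has
$$\text{contrast}^2\ge\frac{\zeta\,(1-2s/\bar r)_+^2}{2\alpha_0}-1 .$$

**Table I.** Bounds for a bright range slice with no denoiser, valid for every $L$.

| $q$ | $\alpha_0$ | Bright fraction, at most | Contrast, at least | Equivalent looks ($1/\text{contrast}^2$), at most |
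|---|---|---|---|---|
| 1 | 0.785 | no constraint | no constraint | no constraint |
| 1.5 | 0.349 | 0.70 | 0.66 | 2.3 |
| 2 | 0.196 | 0.39 | 1.24 | 0.65 |

At $q=2$, a stable bright slice is rougher than single-look speckle, however many looks are used. At $q=1$, we have $\mathrm{OTF}\ge2-1/\alpha\approx0.73$, so Theorem 2(ii) gives a stable uniform image.

### B. Relation to Identifiability

The holes are not merely an alternative representation of the same covariance. Suppose $e=\omega=0$ and a fixed point satisfies $\Sigma(r)=S$. Then (13) gives $a_j^H\Sigma^{-1}a_j=1/(r_j+s)$ on $T$.

Let $\Sigma_{-j}=\Sigma-r_ja_ja_j^H$. By the Sherman–Morrison formula, $a_j^H\Sigma_{-j}^{-1}a_j=\alpha/\nu$. Since $\Sigma_{-j}\succeq\nu I$, this forces $\Sigma_{-j}a_j=\nu a_j$. So the forward agents can reproduce a covariance exactly only when it comes from voxels with mutually orthogonal columns.

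### C. The Role of the Denoiser

These results do not contradict the smooth images in [1], which use $\omega=1/2$. Instead, they show what the denoiser must supply. For $e=0$, a stable slice with all $r_j\ge t$ requires the average of $\zeta_j$ to be at most $2\alpha_0(1+s/t)$. When this number is below one, the denoiser must exert a force or stiffness that does not decay with $L$.

When $e=s$ and $\omega>0$ together, as in the experiments of [1], the linearization loses the symmetry used in our proof. We do not prove (4) in that case.

## VI. Conclusion

In this paper, we studied reconstructions that model the aperture through posterior means alone. CLAMP's voxelwise variance limits the number of bright voxels that its forward agents can stably support, and zero-padding turns this limit into a speckle floor. No other voxelwise variance rule is unbiased. Integrating over the noise floor, however, gives a convex and unbiased loss whose relative accuracy is uniform in dynamic range. We have not tested this loss on measured data.

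## Appendix A: Proof of Theorem 1

We first convert stability into a matrix inequality, and then count.

Fix a stable fixed point, and write $\tilde r=r+e$. Give images the inner product with weights $r_j^2/\tilde r_j^2$ on $T$ and $1$ elsewhere. Give stacked images the inner product weighted also by the MACE weights. Then $\mathbf G$ is an orthogonal projection.

Consider a perturbation that the linearized iteration multiplies by $\lambda>1$, and let $\mathbf u=\delta\mathbf r^+$. It lies in the space $\mathcal U$ of stacked images whose first $L$ components are supported on $T$. Linearizing (1) gives
$$\delta\mu_\ell^+=Q_\lambda^{-1}\mathcal D(\mu_\ell/\tilde r^2)\,u_\ell,\qquad Q_\lambda=Q+(\lambda-1)\Gamma^{-1},\tag{8}$$
where all matrices are restricted to $T$ if $e=0$.

The optimality condition for (2) is $w_\ell=r_\ell^++\sigma^2\big(1/r_\ell^+-M_\ell/(r_\ell^+)^2\big)$ on $T$. Linearizing it, with $\delta r_\ell=u_\ell/\lambda$, gives
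$$\delta w_\ell=\big(I+\sigma^2K_\ell(\lambda)\big)u_\ell\quad\text{on }T,\tag{9}$$
where
$$K_\ell(\lambda)=\mathcal D\Big(\frac{2M_\ell}{r^3}-\frac1{r^2}-\frac{c'(r)}{\lambda r^2}\Big)-2\mathcal D(r^{-2})\operatorname{Re}\!\big[\mathcal D(\bar\mu_\ell)Q_\lambda^{-1}\mathcal D(\mu_\ell)\big]\mathcal D(\tilde r^{-2}).$$
For the denoiser, (9) holds on all voxels with $K_{L+1}=(J^{-1}-I)/\sigma^2$. Since $e=0$ or $\omega=0$, the block-diagonal operator $\mathbf K(\lambda)$ is self-adjoint on $\mathcal U$.

With $\kappa=(\lambda-1)/(2\rho)$, the linearization of (3) is $\kappa\,\delta\mathbf w=\mathbf G(2\mathbf u-\delta\mathbf w)-\mathbf u$. This is equivalent to
$$\mathbf u-\delta\mathbf w=\frac{\kappa}{1+\kappa}\mathbf G\mathbf u+\frac{1+\kappa}{\kappa}(\mathbf I-\mathbf G)\mathbf u.\tag{10}$$

**Lemma 1.** *Let $\bar K=\frac1L\sum_{\ell\le L}K_\ell(1)$. Then $\langle v,\bar Kv\rangle+\beta\|v\|^2\ge0$ for every $v$ supported on $T$.*

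*Proof.* For $\lambda>1$, define a quadratic form on $\mathcal U$ by
$$\Phi_\lambda(\mathbf u)=\sigma^2\langle\mathbf u,\mathbf K(\lambda)\mathbf u\rangle+\frac{\kappa}{1+\kappa}\|\mathbf G\mathbf u\|^2+\frac{1+\kappa}{\kappa}\|(\mathbf I-\mathbf G)\mathbf u\|^2 .\tag{11}$$
As $\lambda\to\infty$, it tends to the form with blocks $I+\sigma^2\mathcal D(2M_\ell/r^3-1/r^2)$ and $J^{-1}$. This limit is positive definite by Definition 1.

Suppose the claim fails for $v$, and take $\mathbf u=(v,\dots,v)$. The last term of (11) vanishes, and
$$\lim_{\lambda\downarrow1}\Phi_\lambda(\mathbf u)\le\sigma^2(1-\omega)\big(\langle v,\bar Kv\rangle+\beta\|v\|^2\big)<0 .$$
By continuity, $\Phi_\lambda$ has a nonzero kernel vector $\mathbf u$ for some $\lambda>1$.

Define $\delta\mathbf w$ by (10). The kernel condition is then exactly (9). Define $\delta\mu_\ell^+$ by (8), and set $\delta\mu_\ell=\delta\mu_\ell^+/\lambda$ and $\delta r_\ell=u_\ell/\lambda$. This is an eigenvector of the iteration with eigenvalue $\lambda>1$, a contradiction. ∎

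**Lemma 2.** *Let $A_B$ be any complex matrix, $r_j>0$ on $B$, and $W\succeq0$. Let $\Sigma\succ0$ satisfy $\Sigma\succeq A_B\mathcal D(r)A_B^H$. Put $N=A_B^H\Sigma^{-1}A_B$ and $Z=A_B^HWA_B$, and suppose all $Z_{jj}>0$. If*
$$\operatorname{Re}(N\circ\bar Z)\succeq\mathcal D(\theta_jZ_{jj}/r_j),\tag{12}$$
*then $\sum_j\theta_j\le\operatorname{rank}(A_B)-1+\max_j\theta_j$.*

*Proof.* Let $V=A_B\mathcal D(r)^{1/2}$ and $\Xi=V^HWV$, and let $\Pi$ be the orthogonal projection onto the range of $V^H$. Then $V^H\Sigma^{-1}V\preceq\Pi$ and $\Pi\Xi=\Xi$.

Multiplying (12) by $\mathcal D(r)$ on both sides and using the Schur product theorem gives $\operatorname{Re}(\Pi\circ\bar \Xi)\succeq\mathcal D(\theta_j\Xi_{jj})$. With $d_j=\Xi_{jj}^{1/2}$, the matrix
$$P=\mathcal D(d)^{-1}\operatorname{Re}(\Pi\circ\bar \Xi)\,\mathcal D(d)^{-1}-\mathcal D(\theta)$$
is therefore positive semidefinite. Its trace is $\operatorname{rank}A_B-\sum_j\theta_j$. On the other hand,
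$$d^TPd=\operatorname{tr}(\Pi \Xi)-\sum_j\theta_j\Xi_{jj}\ge(1-\max_j\theta_j)\,d^Td,$$
so its trace is at least $1-\max_j\theta_j$. ∎

*Proof of Theorem 1.* Put $\Sigma=\Sigma(\tilde r)$, $N=A^H\Sigma^{-1}A$, and $Z=A^H\Sigma^{-1}S\Sigma^{-1}A$. With the exact means $\mu_\ell=\mathcal D(\tilde r)A^H\Sigma^{-1}y_\ell$, the average of $1/r_j-M_{\ell,j}/r_j^2$ over looks is
$$\psi_j(r)=\frac1{r_j+s}-\frac{\tilde r_j^2}{r_j^2}Z_{jj}(r).\tag{13}$$
At a fixed point, $\psi+g=0$ on $T$.

The matrix $\bar K$ is the Jacobian of $\psi$ on $T$, and $\partial_iZ_{jj}=-2\operatorname{Re}(N_{ij}\bar Z_{ij})$. So Lemma 1 says that, on $T$,
$$\mathcal D\Big(\frac{r^2}{\tilde r^2}\Big)\bar K=2\operatorname{Re}(N\circ\bar Z)-\mathcal D\Big(\frac{r_j^2}{\tilde r_j^2(r_j+s)^2}-\frac{2eZ_{jj}}{r_j\tilde r_j}\Big)\succeq-\beta I.\tag{14}$$

Let $2\theta_j\le 1$ be the $j$th summand in (4), and discard from $B$ the voxels with $\theta_j=0$. If none remain, (4) is trivial. Otherwise there are two cases.

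- If $\omega=0$, then $Z_{jj}=r_j^2/(\tilde r_j^2(r_j+s))>0$. For both values of $e$, the diagonal term subtracted in (14) equals $2\theta_jZ_{jj}/r_j$.
- If $e=0$, then (14) reads $2\operatorname{Re}(N\circ\bar Z)\succeq\mathcal D((r_j+s)^{-2}-\beta)$. The right side is positive on $B$, so $Z_{jj}>0$. Moreover, $Z_{jj}=(r_j+s)^{-1}+g_j$ gives $(r_j+s)^{-2}-\beta\ge2\theta_jZ_{jj}/r_j$.

In both cases (12) holds on $B$, and Lemma 2 gives (4). ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* The claims about $\vartheta$ follow from $\nu=\alpha s<s$. The stated $S$ is the multiple of $I$ for which $\psi(t\mathbf 1)=0$.

At this point, $N=A^HA/(t+e+\nu)$ and $Z=Z_{11}A^HA/\alpha$. The circulant matrix with entries $|a_i^Ha_j|^2$ has eigenvalues $\alpha\,\mathrm{OTF}(\xi)$. Hence the matrix in (14) has eigenvalues
$$\frac{2Z_{11}}{t+e+\nu}\big(\mathrm{OTF}(\xi)-\vartheta\big),$$
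and (i) follows from Lemma 1.

For (ii), $\bar K$ is positive definite. Take the exact means and $w_\ell=r+\sigma^2(1/r-M_\ell/r^2)$. The second derivative of $\log x+M/x$ is at least $-1/(27M^2)$, and $M_{\ell,j}\ge c(t)>0$. So for small $\sigma$ the problems in (2) are strongly convex, and this is a regular fixed point.

As $\sigma\to0$, the Jacobian of the iteration tends to a block-triangular matrix with eigenvalues in $\{0,\,1-2\rho,\,1\}$. Suppose it has an eigenvalue with $|\lambda|>1$ along a sequence $\sigma\to0$. Then $\lambda\to1$.

Here $Q_\lambda=\lambda Q$, so $\mathbf K(\lambda)$ is affine in $1/\lambda$ with real coefficients, and (9)–(10) extend to complex $\lambda$. We may take $\|\mathbf u\|=1$, because $\mathbf u=0$ forces the whole eigenvector to vanish. Then
$$\sigma^2\mathbf K(\lambda)\mathbf u+\frac{\kappa}{1+\kappa}\mathbf G\mathbf u+\frac{1+\kappa}{\kappa}(\mathbf I-\mathbf G)\mathbf u=0 .$$
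Applying $\mathbf I-\mathbf G$ shows that a subsequence of $\mathbf u$ tends to some $(v,\dots,v)$. Taking the inner product with $\mathbf G\mathbf u$ gives $\kappa/\sigma^2\to-\langle v,\bar Kv\rangle<0$. Thus $|\lambda|=|1+2\rho\kappa|<1$ eventually, a contradiction. ∎

*Proof of Corollary 1.* Let $b=p/(2-p)$. For a suitable $c_p>0$,
$$\|x\|^p=\min_{r>0}\{\|x\|^2/r+c_pr^b\}\qquad(x\ne0),$$
and the minimizer is the unique stationary point and is continuous in $x$.

Restrict to the nonzero rows of a local minimizer $X$. This identity writes $F$ as the minimum over $r$ of a joint function $\mathcal F(X,r)$, which is a strictly convex quadratic in $X$. Its minimum over $X$ is attained at a continuous $X(r)$ and equals
$$\mathcal J(r)=\operatorname{tr}\big(Y^H\Sigma(r)^{-1}Y\big)+c_p\sum_jr_j^b .$$

Let $r$ minimize $\mathcal F(X,\cdot)$. Since $\mathcal F(\cdot,r)\ge F$ with equality at $X$, we have $X=X(r)$. For $r'$ near $r$,
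$$\mathcal J(r')\ge F(X(r'))\ge F(X)=\mathcal J(r),$$
so $r$ is a local minimizer of $\mathcal J$.

Take $W=\Sigma^{-1}YY^H\Sigma^{-1}$ in Lemma 2. Stationarity gives $Z_{jj}=c_pb\,r_j^{b-1}>0$, and the Hessian of $\mathcal J$ is
$$2\operatorname{Re}(N\circ\bar Z)-2\theta\,\mathcal D(Z_{jj}/r_j).$$
By Lemma 2, the number $k$ of nonzero rows satisfies $k\theta\le m-1+\theta$.

For sharpness, let $\Omega$ be the difference set, so that $\min\mathrm{OTF}=(m-1)/(n-1)>\theta$. Let $Y$ be the positive multiple of $I$ that makes $r=\mathbf 1$ stationary. The Hessian has eigenvalues $2Z_{11}(\mathrm{OTF}(\xi)/(1+\nu)-\theta)$, which are positive for small $\nu$. Exchanging the roles of $X$ and $r$ above shows that $X(\mathbf 1)$ is a local minimizer of $F$. It has $n=1+\lfloor(m-1)/\theta\rfloor$ nonzero rows. ∎

## Appendix C: Proof of Theorem 4

Throughout, $C$ denotes constants depending only on $A$. Put $E_j=a_ja_j^H$, $x=\hat r+\nu$, $x^0=r^0+\nu$, and $\delta=x-x^0$. Then
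$$\Sigma:=\Sigma(\hat r)=\sum_jx_jE_j,\qquad\Delta:=\Sigma-\Sigma_0=\sum_j\delta_jE_j .$$
We use the Kubo–Mori inner product on Hermitian matrices,
$$\langle X,Y\rangle=\int_0^\infty\operatorname{tr}(XRYR)\,dt,\qquad R=(\Sigma+tI)^{-1}.$$
It is nonnegative when $X,Y\succeq0$, and $\langle X,\Sigma\rangle=\operatorname{tr}X$.

By (7), optimality of $\hat r$ means that $\langle E_j,S\rangle\le\alpha$, with equality when $\hat r_j>0$. Equality holds in particular when $\delta_j>0$. The hypothesis on $S$ therefore gives
$$\langle E_j,\Sigma_0\rangle\le2,\qquad\operatorname{sgn}(\delta_j)\,\langle E_j,\Delta\rangle\le2\epsilon.\tag{15}$$

Scan the columns in order of decreasing $x_j$, and keep each column that is not in the span of the earlier ones. This gives $m$ columns, with weights $\lambda_1\ge\dots\ge\lambda_m$. Write all matrices in the basis obtained from these columns by Gram–Schmidt. Only finitely many such bases occur, so constants may depend on the basis.

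**Lemma 3.** *For all indices $i,l$ and all $t\ge0$,*
$$|\Sigma_{il}|+|\Delta_{il}|\le C\lambda_{\max(i,l)},\qquad|R_{il}|\le\frac{C}{\lambda_{\min(i,l)}+t}.$$

*Proof.* Let $k(j)$ be the index of the last nonzero coordinate of $a_j$. The scanning order gives $x_j\le\lambda_{k(j)}$. Only columns with $k(j)\ge\max(i,l)$ contribute to $\Sigma_{il}$, which proves the bound on $\Sigma$.

With $k=k(j)$, the Cauchy–Schwarz inequality gives $a_j^HRa_j\ge|(a_j)_k|^2/(\Sigma_{kk}+t)$. Hence $\langle E_j,E_j\rangle\ge1/(C\lambda_k)$. Since $x_j^0\langle E_j,E_j\rangle\le\langle E_j,\Sigma_0\rangle\le2$, we get $x_j^0\le C\lambda_{k(j)}$. This proves the bound on $\Delta$.

Finally, the matrix $(\Sigma+tI)\mathcal D(\lambda+t)^{-1}$ has entries bounded by $C$. Its determinant is at least $1/C$, as one sees by keeping only the selected columns in $\Sigma+tI=\sum_j(x_j+t)E_j$. By Cramer's rule, its inverse $\mathcal D(\lambda+t)R$ is bounded. Since $R$ is Hermitian, the bound on $R$ follows. ∎

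Let $X^{(k)}$ denote the principal submatrix of $X$ on the indices $k,\dots,m$. Put $\Lambda=1+\log(1/\epsilon)$ and $\eta_k=\epsilon\Lambda^{k-1}$.

**Lemma 4.** *For $k=1,\dots,m$, we have $\|\Delta^{(k)}\|_F\le C\eta_k\lambda_k$.*

*Proof.* Assume the claim for all smaller indices. The matrix $\Delta^{(k)}$ lies in the cone generated by the matrices $\operatorname{sgn}(\delta_j)E_j^{(k)}$. By Carathéodory's theorem, it is a nonnegative combination of a linearly independent subfamily. There are finitely many such subfamilies, so there is a matrix
$$Y=\sum_jb_j\operatorname{sgn}(\delta_j)E_j\quad\text{with}\quad b\ge0,\quad Y^{(k)}=\Delta^{(k)},\quad\|b\|_1\le C\|\Delta^{(k)}\|_F .$$
By (15),
$$\sum_{i_1,i_2,i_3,i_4}\int_0^\infty Y_{i_1i_2}R_{i_2i_3}\Delta_{i_3i_4}R_{i_4i_1}\,dt=\langle Y,\Delta\rangle\le C\epsilon\|\Delta^{(k)}\|_F.\tag{16}$$

First consider the terms with all four indices at least $k$. Their sum is $\int_0^\infty\operatorname{tr}\big((\Delta^{(k)}R^{(k)})^2\big)dt$. Since
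$$R^{(k)}\succeq(\Sigma^{(k)}+tI)^{-1}\succeq(C\lambda_k+t)^{-1}I,$$
this sum is at least $\|\Delta^{(k)}\|_F^2/(C\lambda_k)$.

In any other term, let $i<k$ be the smallest of the four indices. Let $l=\max(i_3,i_4)$ and $z=\lambda_l/\lambda_i\le1$. The induction hypothesis and Lemma 3 give
$$|\Delta_{i_3i_4}|\le C\lambda_i\min(\eta_{k-1},z).$$
One factor $R$ carries the index $i$, and the other carries an index at most $l$. Hence
$$\int_0^\infty|R_{i_2i_3}R_{i_4i_1}|\,dt\le\int_0^\infty\frac{C\,dt}{(\lambda_i+t)(\lambda_l+t)}\le\frac{C\,(1+\log(1/z))}{\lambda_i}.$$

Next, $\min(\eta_{k-1},z)(1+\log(1/z))\le\eta_k$. This is immediate for $z\ge\epsilon$. For $z<\epsilon$, it holds because $z(1+\log(1/z))$ is increasing on $(0,1]$.

Each remaining term thus has modulus at most $C\eta_k\|\Delta^{(k)}\|_F$. Substituting both estimates into (16) proves the claim. ∎

*Proof of Theorem 4(i).* Multiplying the bounds in Lemmas 3 and 4 gives $|\Delta_{il}|^2\le C\eta_m\lambda_i\lambda_l$. Therefore $\pm\Delta\preceq C\eta_m^{1/2}\mathcal D(\lambda)$.

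Lemma 3 at $t=0$ gives $|(\Sigma^{-1})_{il}|\le C(\lambda_i\lambda_l)^{-1/2}$, and hence $\mathcal D(\lambda)\preceq C\Sigma$. Thus $\pm\Delta\preceq C\eta_m^{1/2}\Sigma$, which is the claim. ∎

*Proof of Theorem 4(ii).* Use the standard basis, and index the voxels by $0,\dots,5$. The columns $a_0,a_2,a_4$ are orthogonal. Let $v=(1,1,1)^T/\sqrt3$ and $P=I-vv^H=2(E_2+E_4)$.

For small $h>0$, take $\nu=h/2$ and $\hat r=(h/2)\mathbf 1+2(1-h)\mathbf 1_{\{2,4\}}$, so that $\Sigma=P+hvv^H$. Define
$$X=\begin{pmatrix}0&-1&2\\-1&0&-1\\2&-1&0\end{pmatrix},\qquad U=\mathcal D(1,-2,1).$$
Then $Xv=Uv$ is orthogonal to $v$, and $a_j^HUa_j=0$ for all $j$.

Since $X$ is Toeplitz, $X=A\mathcal D(d)A^H$ for a real vector $d$. Fix $c_0>0$ with $c_0\|d\|_\infty\le1/4$, and set $r^0=\hat r-c_0hd\ge0$. Then $\Sigma_0=\Sigma-c_0hX\succeq\frac34\Sigma$.

With $\tau=\log(1/h)/(1-h)$, let
$$S=\Sigma_0+c_0h\,P(X-\tau U)P .$$
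The hypothesis of the theorem holds with $\epsilon=Ch\log(1/h)$. Since $X-PXP=U-PUP$, we have
$$\Sigma-S=c_0h\,(U-PUP+\tau PUP).$$

The map $Y\mapsto\int_0^\infty RYR\,dt$ fixes $PUP$ and multiplies $U-PUP$ by $\tau$. So it sends $\Sigma-S$ to $c_0h\tau U$. It follows that $\langle E_j,S\rangle=\alpha$ for every $j$, and $\hat r$ is a minimizer by convexity. Its error is at least
$$\|\Sigma^{-1/2}(c_0hX)\Sigma^{-1/2}v\|=c_0\sqrt{2h},$$
which proves (ii). ∎

*Least squares.* For the same aperture, let $\Sigma_0=E_0+\nu I$. Choose a unit vector $u\perp a_0$ with $\operatorname{Re}(a_1^Ha_0\,u^Ha_1)>0$, and let
$$S=\Sigma_0+\epsilon\sqrt\nu\,(a_0u^H+ua_0^H).$$
This satisfies the hypothesis of Theorem 4. Fix $\epsilon$, and suppose a minimizer of $\|S-\Sigma(r)\|_F^2$ over $r\ge0$ satisfied $\Sigma(r)\preceq C\Sigma_0$ as $\nu\to0$. Testing on vectors orthogonal to $a_0$ gives $r_j=O(\nu)$ for $j\ne0$. Optimality in $r_0$ then gives $r_0=1+O(\nu)$. The derivative in $r_1$ is thus $O(\nu)$ minus a positive multiple of $\sqrt\nu$, which is negative for small $\nu$ and contradicts optimality.
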